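\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\XC}{\mathcal{X}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\mf}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption (NU)}
\numberwithin{equation}{section}

\title{A Short Proof of the Lower Bound\\ for Estimating Fr\'echet Means}
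\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hundrieser, Eltzner and Huckemann showed that, close to a distribution $P$ with
several Fr\'echet means, the worst-case error of every estimator is at least of
the order of the diameter of the mean set, however large the sample. We prove
their theorem in full generality in a few lines, from the triangle inequality
and the fact that a mixture dominates each of its weighted components. The
bounds in probability and in expectation come from a single chain of
inequalities, which involves no testing problem and no distance between
probability measures. The same chain doubles the constant in expectation. An
example on the circle shows that the resulting constants are optimal.
\end{abstract}

\section{Introduction}

Directions, shapes and trees cannot be averaged by adding them up, but they can
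be compared by a distance. For a distribution $P$ on a metric space $(\XC,d)$,
\citet{frechet1948} therefore took as its means the elements of
\[
  \mf(P)=\operatorname*{argmin}_{z\in\XC}\int d^2(z,w)\,P(\mathrm{d}w).
\]
Their sample versions obey a strong law \citep{ziezold1977}. There is only one
mean in Hadamard spaces \citep{sturm2003} and for sufficiently concentrated
distributions on complete Riemannian manifolds \citep{afsari2011}. In general
there may be several. Indeed, on closed manifolds of positive dimension the
distributions with several means are dense in total variation
\citep{huckemann2026}. Even a unique mean may be approached by sample means
more slowly than at the parametric rate, an effect known as \emph{smeariness}
\citep{hotz2015,eltzner2019}.

\citet{hundrieser2024} proved that near non-uniqueness no estimator performs
well uniformly: over small perturbations of $P$, the minimax risk is bounded
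below in terms of the diameter of $\mf(P)$, for every sample
size.\footnote{Our numbering and our description of their proof refer to the
arXiv version of February 2024. We have not seen the text of the journal
version of 2026.} Their proof applies the two-point method of
\citet{lecam1973} as presented by \citet[Chapter~2]{tsybakov2009}. After
identifying the means of the perturbations, it takes five steps. Estimation is
reduced to testing, the testing error is bounded through total variation, total
variation is compared with the Hellinger distance, and the latter is
tensorized. Markov's inequality then leads from probabilities to expectations.

\paragraph*{Contribution of this work.}
We replace these five steps by one observation. Each perturbation has the form
$(1-t)P+t\delta_x$, so the law of a sample from it dominates
$(1-t)^nP^{\otimes n}$. Up to the factor $(1-t)^n$, all risks are thus bounded
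below by expectations under one and the same measure, where the triangle
inequality finishes the proof (Theorem~\ref{thm:main}). The argument relies on
no outside result, covers every nondecreasing loss, and yields the optimal
constant (Corollary~\ref{cor:convex}). The idea that a sample is likely to miss
a small mixture component is classical and goes back at least to
\citet{bahadur1956}; see Remark~\ref{rmk:origins}.

\paragraph*{Outline.}
The theorem and its complete proof are in Section~\ref{sec:main}.
Section~\ref{sec:examples}, which the proof does not use, treats sharpness.
Section~\ref{sec:discussion} comments on the reach of the argument.

\paragraph*{Notation.}
The metric space $(\XC,d)$ is arbitrary, and $\PC(\XC)$ is the set of its Borel
probability measures. An \emph{estimator} is a map $T\colon\XC^n\to\XC$ that is
measurable for the product $\sigma$-algebra. For $Q\in\PC(\XC)$, the symbols
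$\EE_Q$ and $\PP_Q$ stand for expectation and probability under
$Q^{\otimes n}$. A \emph{loss} is a nondecreasing, hence Borel, function
$\ell\colon[0,\infty)\to[0,\infty)$. Expected losses may be infinite.

\section{Main Result}\label{sec:main}

We adopt the setting and terminology of \citet[Section~2]{hundrieser2024}.

\begin{definition}[Fr\'echet $\rho$-means]
Fix a Borel function $\rho\colon\XC\times\XC\to\RR$. If $Q\in\PC(\XC)$
integrates $\rho(z,\cdot)$ for all $z\in\XC$, put
$F_Q(z):=\int\rho(z,w)\,Q(\mathrm{d}w)$ and let $\mf(Q)$ be the set of
minimizers of $F_Q$. When this set is a singleton, its element is called
$\bar Q$. We call $\mf$ \emph{honest} if $\rho(z,x)>\rho(x,x)$ whenever
$z\neq x$.
\end{definition}

The choice $\rho=d^2$ of the introduction is honest.

\begin{assumption}
$\mf$ is honest, and $P\in\PC(\XC)$ has at least two Fr\'echet $\rho$-means.
\end{assumption}

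For $x\in\mf(P)$ and $t\in(0,1)$ write
\[
  P_{x,t}:=(1-t)P+t\delta_x,
  \qquad\text{and let}\qquad
  D:=\sup_{x,y\in\mf(P)}d(x,y)\in(0,\infty].
\]
We need two properties of $P_{x,t}$, both of which are read off from its
definition. The first is Lemma~2.4 of \citet{hundrieser2024}, and we include
their argument for it.

\begin{lemma}[Adding an atom]\label{lem:atom}
Under Assumption (NU), let $x\in\mf(P)$, $t\in(0,1)$ and $n\in\NN$. Then
\begin{enumerate}
\item[$(i)$] $\mf(P_{x,t})=\{x\}$, that is, $\bar P_{x,t}=x$;
\item[$(ii)$] $\EE_{P_{x,t}}[f]\geq(1-t)^n\,\EE_P[f]$ for every measurable
  $f\colon\XC^n\to[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ In $F_{P_{x,t}}=(1-t)F_P+t\rho(\cdot,x)$, the point $x$ minimizes the
first summand and is the only minimizer of the second.
$(ii)$ Multiplying out $((1-t)P+t\delta_x)^{\otimes n}$ gives a sum of
nonnegative measures, one of which is $(1-t)^nP^{\otimes n}$.
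\end{proof}

Inequalities \eqref{eq:exp} and \eqref{eq:prob} below are the two assertions of
Theorem~2.5 of \citet{hundrieser2024}.

\begin{theorem}[Uniform lower bound]\label{thm:main}
Under Assumption (NU), let $n\in\NN$ and $\eps\in(0,1)$. For every loss $\ell$
and every $0\leq r<D/2$,
\begin{equation}\label{eq:general}
  R_n(\ell):=\inf_T\sup_{\substack{0<t\leq\eps\\ x\in\mf(P)}}
  \EE_{P_{x,t}}\big[\ell\big(d(T,\bar P_{x,t})\big)\big]
  \;\geq\;\frac{\ell(r)}{2},
\end{equation}
where $T$ ranges over all estimators. In particular, for all $p\geq1$ and
$\eta>0$,
\begin{align}
  \inf_T\sup_{\substack{0<t\leq\eps\\ x\in\mf(P)}}
  \EE_{P_{x,t}}\big[d^p(T,\bar P_{x,t})\big]
  &\;\geq\;\frac12\Big(\frac D2\Big)^p,\label{eq:exp}\\
  \inf_T\sup_{\substack{0<t\leq\eps\\ x\in\mf(P)}}
  \PP_{P_{x,t}}\Big(d(T,\bar P_{x,t})\geq\frac{D-\eta}{2}\Big)
  &\;\geq\;\frac12.\label{eq:prob}
\end{align}
If $D=\infty$, the threshold in \eqref{eq:prob} is to be read as an arbitrary
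real number.
\end{theorem}

For convex losses the factor $1/2$ can be dropped.

\begin{corollary}[Optimal constant]\label{cor:convex}
If the loss in Theorem~\ref{thm:main} is convex, then $R_n(\ell)\geq\ell(r)$.
Consequently, \eqref{eq:exp} holds with right-hand side $(D/2)^p$.
\end{corollary}

\begin{remark}[Comparison with Le Cam's method]
Like the proof of \citet{hundrieser2024}, ours perturbs $P$ at two distant
means and lets $t\searrow0$. Adding the two risks is familiar from the version
of Le Cam's method in \citet[Lemma~1]{yu1997}. That method passes to the
\emph{largest} measure lying below both sampling laws. The mass of this measure
must then be estimated, usually by expressing it through total variation and
applying an inequality for product measures. Here the measure
$(1-t)^nP^{\otimes n}$ visibly lies below both laws and has mass tending to
one, so both the construction and the estimate can be skipped.
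\end{remark}

\begin{remark}[Origins of the ideas]\label{rmk:origins}
Mixing in a rare component that moves the target is the device of
\citet{bahadur1956} for the expectation on the real line. \citet{donoho1988}
used it for functionals of a density. \citet{poetscher2002} gave general lower
risk bounds for functionals that are discontinuous in total variation, by
transferring risks to the limiting distribution; see also
\citet[Section~2.4]{graham2026} for a recent review. Theorem~\ref{thm:main} and
Corollary~\ref{cor:convex} belong to this circle of results, and we claim no new
general principle. A proof via discontinuity needs convergence of the product
measures in total variation and, for unbounded losses, lower semicontinuity of
the risk. Lemma~\ref{lem:atom}$(ii)$ makes both unnecessary.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $x,y\in\mf(P)$ with $d(x,y)\geq2r$. By the triangle inequality, every
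$z\in\XC$ is at distance at least $r$ from $x$ or from $y$, so
\begin{equation}\label{eq:pointwise}
  \ell(d(z,x))+\ell(d(z,y))\geq\ell(r).
\end{equation}
Given an estimator $T$, let $S$ be the supremum in \eqref{eq:general}. For
$t\in(0,\eps]$, parts $(i)$ and $(ii)$ of Lemma~\ref{lem:atom} and
\eqref{eq:pointwise} give, in this order,
\begin{equation}\label{eq:chain}
\begin{aligned}
  2S&\geq\EE_{P_{x,t}}\big[\ell(d(T,x))\big]
        +\EE_{P_{y,t}}\big[\ell(d(T,y))\big]\\
    &\geq(1-t)^n\,\EE_P\big[\ell(d(T,x))+\ell(d(T,y))\big]
     \;\geq\;(1-t)^n\,\ell(r).
\end{aligned}
\end{equation}
Letting $t\searrow0$ proves \eqref{eq:general}. For \eqref{eq:exp}, take
$\ell(u)=u^p$ and let $r\nearrow D/2$. For \eqref{eq:prob}, which is trivial if
the threshold is negative, let $r$ be the threshold and take
$\ell=\mathbf{1}_{[r,\infty)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
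The numbers $a=d(z,x)$ and $b=d(z,y)$ satisfy $a+b\geq2r$, so
$\ell(a)+\ell(b)\geq2\ell(\frac{a+b}{2})\geq2\ell(r)$. Hence
\eqref{eq:pointwise} and \eqref{eq:chain} hold with $2\ell(r)$ in place of
$\ell(r)$, and we conclude as before.
\end{proof}

\begin{remark}[Consequence for testing]
The statement on tests in \citet[Remark~2.9]{hundrieser2024} follows in the
same way. For distinct $x,y\in\mf(P)$ and measurable
$\Psi\colon\XC^n\to\{x,y\}$, Lemma~\ref{lem:atom}$(ii)$ gives
\[
  \PP_{P_{x,t}}(\Psi\neq x)+\PP_{P_{y,t}}(\Psi\neq y)
  \geq(1-t)^n\big(\PP_P(\Psi=y)+\PP_P(\Psi=x)\big)=(1-t)^n.
\]
As $t\searrow0$, the bound tends to one, the total error of a blind guess.
\end{remark}

\section{Sharp Constants and Exact Risks: Examples}\label{sec:examples}

The short argument loses nothing in the constants. In both examples below, $d$
is the geodesic distance and $\rho=d^2$, while $n$ and $\eps$ are arbitrary.

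\subsection{Two Atoms on the Circle}

Let $\XC=\RR/2\pi\mathbb{Z}$ and $P=\frac12(\delta_0+\delta_\pi)$. With
$a=d(z,0)$ we have
\[
  F_P(z)=\tfrac12\big(a^2+(\pi-a)^2\big)=(a-\pi/2)^2+\pi^2/4,
\]
so $\mf(P)=\{-\pi/2,\pi/2\}$ and $D=\pi$.

The constant estimator $T=0$ is at distance exactly $D/2$ from both means.
Hence the bound $(D/2)^p$ of Corollary~\ref{cor:convex} is attained for every
$p\geq1$, and \eqref{eq:prob} fails for every threshold above $D/2$.

Next, let $X_1$ be the first observation, and put $T=X_1+\pi/2$ if
$X_1\in\{0,\pi\}$ and $T=X_1$ otherwise. Under $P_{x,t}$, this estimator
differs from $x$ with probability $(1-t)/2$. Hence \eqref{eq:prob} is an
equality for every $\eta\in(0,D)$.

\subsection{The Uniform Distribution on the Sphere}

When there are many means, two of them need not determine the risk. Since the
measure $(1-t)^nP^{\otimes n}$ does not depend on $x$, all means can be used at
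once. It turns out that the minimax risk is that of guessing without data.

\begin{proposition}[Exact risk]\label{prop:exact}
In the setting of Theorem~\ref{thm:main},
\[
  R_n(\ell)\;\geq\;R_0(\ell):=\inf_{Q\in\PC(\XC)}\ \sup_{x\in\mf(P)}
  \int\ell(d(z,x))\,Q(\mathrm{d}z).
\]
Equality holds if randomized estimators, that is, Markov kernels from $\XC^n$
to $\XC$, are admitted in the definition of $R_n(\ell)$.
\end{proposition}

\begin{proof}
Let $K$ be such a kernel; an ordinary estimator corresponds to
$K(\omega,\cdot)=\delta_{T(\omega)}$. Put
$Q:=\int K(\omega,\cdot)\,P^{\otimes n}(\mathrm{d}\omega)$. By
Lemma~\ref{lem:atom}, applied with
$f(\omega)=\int\ell(d(z,x))\,K(\omega,\mathrm{d}z)$, the risk of $K$ under
$P_{x,t}$ is at least $(1-t)^n\int\ell(d(z,x))\,Q(\mathrm{d}z)$. Letting
$t\searrow0$ and taking the supremum over $x$ gives the inequality. Conversely,
for any $Q\in\PC(\XC)$, the constant kernel $K(\omega,\cdot)=Q$ has risk
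$\int\ell(d(z,x))\,Q(\mathrm{d}z)$ under $P_{x,t}$.
\end{proof}

Now let $P$ be uniform on the unit sphere $\SSS^m$, $m\geq1$. By rotational
invariance, $\mf(P)=\SSS^m$, and $c:=\int\ell(d(z,x))\,P(\mathrm{d}x)$ does not
depend on $z$. Bounding the supremum over $x$ from below by the average under
$P$ shows that $R_0(\ell)\geq c$. The estimator $T=X_1$ has risk
$(1-t)c+t\ell(0)\leq c$. Thus $R_n(\ell)=c$, and reporting the first
observation is minimax for every sample size. For $m=1$ and squared loss the
exact risk is $\pi^2/3$, while \eqref{eq:exp} gives $\pi^2/8$ and
Corollary~\ref{cor:convex} gives $\pi^2/4$.

\section{Discussion}\label{sec:discussion}

The lower bound has a plain cause: an atom of arbitrarily small weight decides
which point is the mean, and a sample of fixed size almost never contains a
draw from that atom. The definition of the mean enters only through
Lemma~\ref{lem:atom}$(i)$. The proof therefore applies unchanged to any
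location descriptor for which adding an atom at one of several candidates
breaks the tie in its favor.

For fixed $t$, the chain \eqref{eq:chain} is informative as long as $t$ is of
order $1/n$. This suffices for Theorem~\ref{thm:main}, where $t$ may be
arbitrarily small. Distances between measures become useful for the different
question of how large $t$ must be for accurate estimation to be possible. For
instance, if $P$ has atoms at both $x$ and $y$, the squared Hellinger distance
between $P_{x,t}$ and $P_{y,t}$ is of order $t^2$, which points to the scale
$n^{-1/2}$.

Finally, the bound concerns estimators that return a single point, and it is
uniform over distributions. It is compatible with consistent estimation of the
whole mean set of a fixed distribution \citep{blanchard2025} and with
confidence sets that cover all means \citep{miyazaki2026}.

\end{document}
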